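# Gradient Stability on Temporal Graphs Makes Forced Message Passing Diffusive: A Sharp Speed Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Oscillatory graph neural networks aim to carry information across $r$ hops in $O(r)$ steps while keeping gradients bounded on graphs that change in time. We prove that these aims are incompatible for *forced message passing*. This is the class of recurrences with node states and one round of sum aggregation per snapshot, in which an arbitrary input is added to the aggregated message. The width and the differentiable message and update functions are unrestricted, and the class contains a layer of the wave model STORM with additive forcing.

Let $K(T)$ be the largest spectral norm of the $T$-step Jacobian over all inputs and all temporal graphs of weighted degree at most $1$. On every temporal graph of weighted degree at most $1/2$, the sensitivity between nodes at distance $r$ is at most $K(T)e^{-r^2/(2T)}$. We find the optimal exponent for every degree bound below $1$, and it is attained by the heat equation. If $K(T)$ is taken only over graphs that change at a fixed but arbitrarily small rate, a Gaussian bound with a smaller constant still holds on static graphs of weighted degree at most $1/2$. We also find the exact damping threshold of one-channel linear STORM under arbitrary topology changes, and show that edge states permit stable waves.

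## 1 Introduction

A message-passing network can reach $r$ hops in $r$ steps, but averaging over neighbors needs about $r^2$ steps to deliver a signal of useful size [8, 10, 11]. Wave equations remove this quadratic cost on a fixed graph, and they underlie several oscillatory architectures [2, 3, 4].

Gravina et al. [1] brought this idea to temporal graphs with STORM, a forced and damped wave equation with learned edge resistances. Their goal is long-range propagation together with stability. Their stability analysis neglects the graph coupling. They argue that it carries over to gradual changes of topology, and they leave abrupt changes open [1, Appendix C.6].

Behind this lies a question about the whole design space. Can any choice of damping, resistances, nonlinearities and hidden channels give a model that propagates like a wave and stays stable when the graph changes?

We show that the answer is no for every model that shares three features with additively forced STORM:

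- its state is stored at the nodes;
- it performs one round of sum aggregation per snapshot;
- an arbitrary input is added to the aggregated message.

The loss of speed is not confined to adversarial graphs. A model with bounded gradients on changing graphs is also slow on static ones.

Our contributions are as follows. **(i)** We bound long-range sensitivity by the worst-case gradient amplification times a Gaussian tail, on graphs whose degree is below the bound used to measure amplification. The exponent does not depend on the model, and it is optimal. **(ii)** We show that allowing only gradual changes does not restore wave-like propagation. **(iii)** We find the exact damping threshold of one-channel linear STORM. **(iv)** We give examples showing how the limit can be exceeded outside these hypotheses, including a stable wave equation with edge states.

Appendix A discusses earlier work, and Appendix B contains all proofs.

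## 2 Forced Message Passing

### 2.1 Preliminaries

A *temporal graph* of length $T$ has a finite node set $\mathcal V$ and symmetric weights $a_{uv}(t)\ge 0$ for $0\le t<T$, with $a_{uu}(t)=0$. We write $L_t$ for the Laplacian of snapshot $t$. The *degree* and the *drift* of the graph are
$$\max_{t,u}\sum_v a_{uv}(t)\qquad\text{and}\qquad \max_{t,u}\sum_v|a_{uv}(t+1)-a_{uv}(t)|.$$
The graph is *static* if its drift is zero. It is a *temporal matching* if its weights lie in $\{0,1\}$ and its degree is at most $1$. Distances are hop distances in the union of the snapshots.

For $\xi=(\xi_u)$ with $\xi_u\in\mathbb R^d$, let $\|\xi\|_p$ be the $\ell^p$ norm of the Euclidean lengths $|\xi_u|$. We use the same symbol for operator norms and omit the subscript when $p=2$. We write $p'=p/(p-1)$.

### 2.2 The Model and Its Gradients

A *forced message-passing model* is a sum-aggregation recurrence [5] of the form
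$$z_u(t+1)=\phi\Big(z_u,\ \ell_u,\ x_u+\sum_v a_{uv}\,\psi(z_u,z_v,\ell_u,\ell_v)\Big),\tag{1}$$
with the right side evaluated at time $t$. Here $z_u\in\mathbb R^d$ is the state. The labels $\ell_u(t)$ are external features, such as positional encodings. The forcing $x_u(t)$ is an arbitrary vector in the message space.

The maps $\phi$ and $\psi$ are differentiable in the states and the message. For ReLU networks it suffices to consider trajectories that avoid the kinks.

**STORM.** Let $z_u$ consist of a position $H_u$ and a velocity $V_u$. Take $\psi=-\varrho(H_u,H_v)(H_u-H_v)W$, where the learned resistance $\varrho$ may be signed and asymmetric. Writing $m_u$ for the last argument of $\phi$, set
$$V_u'=V_u+\epsilon\big(m_u+F_0(H_u,\ell_u)-D(H_u)\odot V_u\big),\qquad H_u'=H_u+\epsilon V_u'.$$
This is the STORM layer [1, Equation (3)] with forcing $x_u+F_0$.

**Gradients.** A *run* consists of a temporal graph, initial states, labels and forcing. Its Jacobian is $J=\partial z(T)/\partial z(0)$. For node sets $S$ and $U$, the block $J_{US}$ measures the sensitivity of $U$ to $S$. We consider two worst-case amplifications, each a supremum over runs of length $T$ on graphs of any size:

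- $K_p(T)$ is the supremum of $\|J\|_p$ on temporal matchings.
- $K^{\eta}(T)$ is the supremum of $\|J\|$ on temporal graphs of degree at most $1$ and drift at most $\eta$.

Appendix B.3 shows that, for $1<p<\infty$, $K_p(T)$ is also the supremum over *all* temporal graphs of degree at most $1$. We call a model *gradient-stable* if $\sup_TK_2(T)<\infty$.

The bound $1$ is a normalization, since a constant factor can be absorbed into $\psi$. For unweighted graphs with at most $\Delta$ neighbors per node, give each edge weight $1/\Delta$. These graphs already realize $K_p(T)$: replace each node of a matching by $\Delta$ identical copies, and each edge by a complete bipartite graph.

A model is *ballistic with speed $c>0$* on a class of graphs if, for every large $T$, some run of length $T$ on that class has sets at distance at least $cT$ with $\|J_{US}\|\ge e^{-o(T)}$.

## 3 Theoretical Analysis

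Throughout, $S$ and $U$ are at distance at least $r$, where $r$ is an integer with $1\le r\le T$. For $r>T$ the block $J_{US}$ vanishes.

### 3.1 The Speed Limit

For $0<\sigma<1$, define
$$\Lambda_\sigma(\theta)=\sigma\cosh\theta+\sqrt{(1-\sigma)^2+\sigma^2\sinh^2\theta},\qquad I_\sigma(c)=\sup_{\theta\ge0}\big(c\theta-\log\Lambda_\sigma(\theta)\big).$$

**Theorem 3.1 (Speed limit).** *Let $0<\sigma<1$. For every forced message-passing model and every run of length $T$ on a temporal graph of degree at most $\sigma$,*
$$\|J_{US}\|\le K_2(T)\,e^{-T I_\sigma(r/T)}.\tag{2}$$
*For $\sigma\ge1/2$ we have $I_\sigma(c)\ge\frac{1-\sigma}{2\sigma}c^2$. On temporal graphs of degree at most $1/2$, for every $1<p<\infty$,*
$$\|J_{US}\|\le K_2(T)\,e^{-r^2/(2T)},\qquad \|J_{US}\|_p\le K_p(T)\,e^{-2r^2/(pp'T)}.\tag{3}$$

Suppose that $K_2(T)\le K$ for all $T$. On a graph of degree at most $1/2$, sensitivity $\gamma<K$ at distance $r$ then requires
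$$T\ge \frac{r^2}{2\log(K/\gamma)}.$$
Neither width nor nonlinearity changes this bound. The next result shows that plain diffusion already attains the best possible exponent.

**Theorem 3.2 (Optimality).** *The heat equation $z(t+1)=(I-L_t)z(t)+x(t)$ has $K_2(T)=1$. For all $\sigma,c\in(0,1)$, it has runs on temporal graphs of degree at most $\sigma$ with $r=\lceil cT\rceil$ and*
$$\|J_{US}\|=e^{-T(I_\sigma(c)+o(1))}.$$

The proof of Theorem 3.1 turns fast propagation into amplification. The forcing lets many copies of a node follow the same trajectory while having different neighbors. By giving these copies perturbations of many different sizes, we make a temporal matching simulate an exponentially weighted version of the original Jacobian.

### 3.2 Gradual Changes of Topology

Temporal matchings can rewire completely at every step, so one might blame Theorem 3.1 on abrupt changes. The obstruction persists at every positive rate of change.

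**Theorem 3.3 (Speed limit under small drift).** *Let $0<\eta\le1$. For every forced message-passing model and every run of length $T$ on a static graph of degree at most $1/2$,*
$$\|J_{US}\|\le K^\eta(T)\,\exp\!\big(-10^{-9}\eta^5r^2/T\big).$$

We have not optimized the constant or the power of $\eta$. Rearranging Theorems 3.1 and 3.3 gives the following.

**Corollary 3.4 (Ballistic models have exploding gradients).** *If a forced message-passing model is ballistic with speed $c$ on temporal graphs of degree at most $1/2$, then $K_2(T)\ge e^{(c^2/2-o(1))T}$. If it is ballistic on static graphs of degree at most $1/2$, then $K^\eta(T)$ grows at least exponentially for every $\eta>0$.*

### 3.3 Stability of STORM

Consider STORM with one channel, unit resistances and constant coefficients:
$$V_{t+1}=V_t+\epsilon\,(x_t-WL_tH_t-DV_t),\qquad H_{t+1}=H_t+\epsilon V_{t+1}.\tag{4}$$
The necessary condition in [1, Theorem 3.2] is $0\le D\le2/\epsilon$. Changing graphs require much more.

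**Theorem 3.5 (Damping threshold).** *Let $W,\epsilon>0$ and $0\le D<1/\epsilon$. The model (4) is gradient-stable if and only if*
$$D^2\ge W(2-\epsilon D).$$
*If this fails, an unforced solution grows exponentially on a periodic temporal matching with a fixed finite node set.*

As $\epsilon\to0$, the threshold tends to $\sqrt{2W}$. This is the highest frequency that a graph of degree at most $1$ can support, so a small step size does not make weak damping safe. At or above the threshold, Theorem 3.1 shows that the model is diffusive.

### 3.4 Exceeding the Limit

A wave equation can be made stable by storing its state on edges. Put $s=I-L_t$, and let node $u$ hold a register $y_{uv}$ for each $v$ with $s_{uv}>0$, including $v=u$. Registers of deleted edges are erased, and those of new edges start at zero. One step is
$$H_u=\sum_v\sqrt{s_{uv}}\,y_{uv},\qquad y'_{vu}=2\sqrt{s_{uv}}\,H_u-y_{uv}.\tag{5}$$
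This is Szegedy's walk [19], applied snapshot by snapshot.

**Proposition 3.6 (Role of the hypotheses).** *Each of the following is ballistic on static paths with edge weights $1/4$:*

1. *a forced message-passing model with $\|J\|\le\sqrt3$ on all static graphs of degree at most $1$;*
2. *a forced message-passing model with $K_1(T)=1$, and another with $K_\infty(T)=1$;*
3. *a sum-aggregation recurrence whose forcing reaches only one of three message coordinates, with $\|J\|\le1$ on all temporal graphs of degree at most $1$;*
4. *the recurrence (5), which has $\|J\|\le1$ on all temporal graphs of degree at most $1$.*

*On static graphs, the node values of (5) solve the unforced equation (4) with $D=0$ and $\epsilon^2W=2$.*

Thus the same wave equation has two realizations that agree on static graphs. Under topology changes, the one with node states explodes and the one with edge states is non-expansive.

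## 4 Conclusions

In forced message passing, bounded gradients on temporal graphs imply diffusive propagation whenever there is slack in the degree bound. The optimal exponent is that of the heat equation, and restricting to gradual changes does not restore ballistic propagation. A model that needs both properties must change its structure, for example by keeping edge states. The optimal dependence on the drift in Theorem 3.3 remains open.

## A Related Work

**Long-range propagation.** The sensitivity bounds in [1, 6, 7] multiply walk counts by norms of weights. They do not use stability of the full recurrence, and they do not exclude waves. Bianchi [8] establishes a quadratic cost for nonnegative diffusion and shows that signed Chebyshev filters avoid it on a fixed graph. Theorem 3.1 recovers the quadratic cost for signed, nonlinear recurrences of the form (1), from stability alone. The stability result for the wave integrator in [9] concerns a fixed graph operator.

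**Gaussian bounds.** The classical estimate $e^{-r^2/(2T)}$ for reversible Markov chains is due to Carne and Varopoulos [10, 11]. See [13, 14] for further discrete and time-dependent estimates. Those results concern Markov kernels, whereas our Jacobians need not be positive, symmetric or contractive.

We borrow two tools. Conjugation by exponential weights is Davies' method [12]. The profile $j^{-1/p}$ and its rearrangement estimate in Lemma B.2 are the $\ell^p$ form of the embezzling construction of van Dam and Hayden [15]. To our knowledge, their combination with graph lifts is new.

**Acceleration on changing networks.** Kovalev et al. [16] construct changing networks on which decentralized algorithms are slow. Our conclusion differs in kind: stability on changing networks forces slowness on static ones. Dvinskikh et al. [17] retain accelerated consensus when the drift is small relative to the condition number. This is consistent with Theorem 3.3, which takes effect at fixed drift and long horizons.

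The inequality in Theorem 3.5 is the circle-criterion condition for the heavy-ball method (compare [18]), so its sufficiency is essentially known. We show that matchings make it necessary.

## B Proofs of the Theoretical Statements

We may assume that the amplification constant in each bound is finite.

### B.1 Lifts and Exponential Weights

Fix a run, and let $m_u(t)$ be the last argument of $\phi$ in (1). By the chain rule, $J=F_{T-1}\cdots F_0$, where
$$(F_t\xi)_u=A_u\xi_u+\sum_va_{uv}(t)\,(B_{uv}\xi_u+C_{uv}\xi_v).\tag{6}$$
Here $A_u=\partial_z\phi$, $B_{uv}=\partial_m\phi\,\partial_1\psi$ and $C_{uv}=\partial_m\phi\,\partial_2\psi$ are evaluated along the run at time $t$.

A *lift* is a temporal graph with weights $\hat a$, together with a map $\pi$ from its nodes to $\mathcal V$. We require $\pi$ to send the edges of each snapshot to edges of the same snapshot. The sets $\pi^{-1}(u)$ are called *fibers*.

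**Lemma B.1.** *Every lift carries a run with $z_w(t)=z_{\pi w}(t)$ for all $w$ and $t$. Its one-step Jacobians are*
$$(\hat F_t\zeta)_w=A_{\pi w}\zeta_w+\sum_{w'}\hat a_{ww'}(t)\,(B_{\pi w,\pi w'}\zeta_w+C_{\pi w,\pi w'}\zeta_{w'}).\tag{7}$$

*Proof.* Give $w$ the initial state and labels of $\pi w$, and the forcing
$$x_w(t)=m_{\pi w}(t)-\sum_{w'}\hat a_{ww'}(t)\,\psi(z_{\pi w},z_{\pi w'},\ell_{\pi w},\ell_{\pi w'}),$$
computed from the original run. By induction on $t$, the arguments of $\phi$ at $w$ equal those at $\pi w$. The states and derivatives therefore agree, which gives (7). ∎

Put $f_u=\min(\operatorname{dist}(u,S),r)$ and $\delta_{uv}=f_v-f_u$. On every edge, $\delta_{uv}\in\{0,\pm1\}$. For $\theta\ge0$, define
$$F_t^\theta=e^{\theta f}F_te^{-\theta f},\qquad J^\theta=F^\theta_{T-1}\cdots F^\theta_0.$$
Thus $F^\theta_t$ is (6) with $C_{uv}$ replaced by $e^{-\theta\delta_{uv}}C_{uv}$. Since $f=0$ on $S$ and $f=r$ on $U$,
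$$\|J_{US}\|_p\le e^{-\theta r}\|J^\theta\|_p.\tag{8}$$

### B.2 Splitting and Merging Perturbations

Fix $1<p<\infty$. Consider finitely supported vectors $\zeta:\mathcal V\times\mathbb N\to\mathbb R^d$, with fibers $\{u\}\times\mathbb N$. A *matching at time $t$* is a finite matching of these sites whose edges project to edges of snapshot $t$.

**Lemma B.2.** *There are seminorms $[\cdot]_0,\dots,[\cdot]_T$, invariant under permutations within fibers, with the following properties.*

*(a) $[\zeta]_T=\|\zeta\|_p$ and $[\zeta]_0\le K_p(T)\|\zeta\|_p$.*

*(b) $[\hat F_t\zeta]_{t+1}\le[\zeta]_t$ for every matching at time $t$.*

*(c) Let $\alpha\ge0$ and $\|\alpha\|_p\le1$. Replacing an entry $y$ by entries $\alpha_1y,\dots,\alpha_my$, on otherwise empty sites of its fiber, does not increase $[\cdot]_t$.*

*(d) Let $\beta\ge0$ and $\|\beta\|_{p'}\le1$. Replacing entries $y_1,\dots,y_m$ of one fiber by the single entry $\sum_i\beta_iy_i$ does not increase $[\cdot]_t$.*

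*Proof.* Define
$$N_t(\zeta)=\sup\|\hat F_{T-1}\cdots\hat F_t\zeta\|_p,$$
where the supremum is over matchings at times $t,\dots,T-1$.

Each factor is block diagonal, with blocks from a fixed finite list. Hence $N_t\le C\|\cdot\|_p$ for some finite $C$. Each $N_t$ is a seminorm and is invariant under permutations within fibers. Only finitely many sites take part in any one product, so Lemma B.1 gives (a) for $N_t$. Property (b) for $N_t$ holds by definition.

Let $g_k=(j^{-1/p})_{1\le j\le k}$. Let $\zeta\otimes g_k$ consist of the $k$ vectors $j^{-1/p}\zeta$, placed on disjoint sites by a fixed bijection $\mathbb N^2\to\mathbb N$ in each fiber. Set
$$[\zeta]_t=\limsup_{k\to\infty}\frac{N_t(\zeta\otimes g_k)}{\|g_k\|_p}.$$
These are invariant seminorms, bounded by $C\|\cdot\|_p$, and they satisfy (a). Using the same matching on all $k$ copies gives (b).

*Exact splitting.* We claim that a split with $\|\alpha\|_p=1$ leaves $[\cdot]_t$ unchanged. Let $\omega$ be the decreasing rearrangement of the $mk$ numbers $\alpha_ij^{-1/p}$. For $x>0$, at most $\sum_i(\alpha_i/x)^p=x^{-p}$ of them are at least $x$. Therefore $\omega_j\le j^{-1/p}$.

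Both $\omega$ and $g_k$, padded with zeros, lie entrywise between $0$ and $g_{mk}$. Both have norm $\|g_k\|_p$. Since $(x-y)^p\le x^p-y^p$ for $x\ge y\ge0$, each is within
$$\Big(\sum_{k<j\le mk}\frac1j\Big)^{1/p}\le(\log m)^{1/p}$$
of $g_{mk}$.

Up to a permutation within a fiber, the split therefore changes $\zeta\otimes g_k$ by a vector of norm at most $2|y|(\log m)^{1/p}$. As $\|g_k\|_p\to\infty$, the claim follows.

*Merging.* First let $\beta_i=(n_i/n)^{1/p'}$, where the $n_i$ are positive integers with sum $n$. Split each $y_i$ into $n_i$ copies of $n_i^{-1/p}y_i$. Average the resulting vector over all permutations of these $n$ sites. By convexity and invariance, the seminorm does not increase. Every one of the $n$ entries is now
$$\frac1n\sum_in_i^{1/p'}y_i=n^{-1/p}\sum_i\beta_iy_i.$$
This is an exact split of $\sum_i\beta_iy_i$, which proves (d) for such $\beta$. Continuity gives all $\beta\ge0$ of norm $1$. Merging with an additional zero entry gives all smaller norms.

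In particular, deleting an entry does not increase the seminorm. An exact split followed by a deletion gives (c). ∎

### B.3 Proof of Theorem 3.1

Regard $\xi=(\xi_u)_{u\in\mathcal V}$ as a vector with one entry in each fiber, and fix $t$. Let $\sigma_u=\sum_va_{uv}(t)$. Give node $u$ an additional index $*$, with weight $a_{u*}=1-\sigma_u$ and a real number $\delta_{u*}$ to be chosen. For $i$ ranging over the neighbors of $u$ and $*$, put
$$\alpha_{ui}=a_{ui}^{1/p}e^{\theta\delta_{ui}/2},\qquad\beta_{ui}=a_{ui}^{1/p'}e^{-\theta\delta_{ui}/2}.$$

Perform three operations:

1. Split $\xi_u$ into entries $\alpha_{ui}\xi_u$, at sites named $(u,i)$.
2. Apply (7) for the matching that joins $(u,v)$ to $(v,u)$ and leaves $(u,*)$ isolated.
3. Merge the fiber of $u$ with coefficients $\beta_{ui}$.

We have $\beta_{ui}\alpha_{ui}=a_{ui}$ and $\beta_{uv}\alpha_{vu}=a_{uv}e^{-\theta\delta_{uv}}$. The result at $u$ is therefore
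$$a_{u*}A_u\xi_u+\sum_va_{uv}\big((A_u+B_{uv})\xi_u+e^{-\theta\delta_{uv}}C_{uv}\xi_v\big)=(F_t^\theta\xi)_u.$$
By Lemma B.2 and homogeneity,
$$[F_t^\theta\xi]_{t+1}\le\Big(\max_u\|\alpha_u\|_p\Big)\Big(\max_u\|\beta_u\|_{p'}\Big)[\xi]_t.\tag{9}$$

For $\theta=0$ and degree at most $1$, both maxima equal $1$. Iterating gives $\|J\|_p\le K_p(T)$, as claimed in Section 2.2.

*The case $p=2$.* Let $\theta>0$. Since $a_{u*}>0$, we can choose $\delta_{u*}$ so that $\sum_ia_{ui}\sinh(\theta\delta_{ui})=0$. Then $|a_{u*}\sinh(\theta\delta_{u*})|\le\sigma_u\sinh\theta$, and
$$\|\alpha_u\|^2=\|\beta_u\|^2=\sum_ia_{ui}\cosh(\theta\delta_{ui})\le\Lambda_{\sigma_u}(\theta)\le\Lambda_\sigma(\theta).$$
The last step holds because $\Lambda_\sigma(\theta)$ is convex in $\sigma$, with derivative $\cosh\theta-1\ge0$ at $\sigma=0$.

Iterating (9) and using Lemma B.2(a) gives
$$\|J^\theta\|\le K_2(T)\Lambda_\sigma(\theta)^T.$$
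Combining this with (8) and optimizing over $\theta$ proves (2).

*The Gaussian form.* Let $\gamma=\sigma/(1-\sigma)\ge1$ and $x=\cosh\theta-1$. Squaring shows that $\sqrt{1+\gamma^2\sinh^2\theta}\le1+\gamma^2x$. Hence
$$\Lambda_\sigma(\theta)\le1+\big(\sigma+(1-\sigma)\gamma^2\big)x=1+\gamma x\le(\cosh\theta)^\gamma\le e^{\gamma\theta^2/2}.$$
Thus $I_\sigma(c)\ge c^2/(2\gamma)$.

*General $p$.* For degree at most $1/2$, choose $\delta_{u*}$ so that $\sum_ia_{ui}\delta_{ui}=0$. Then $|\delta_{u*}|\le1$. By convexity of the exponential,
$$\sum_ia_{ui}e^{x\delta_{ui}}\le\cosh x\le e^{x^2/2}\qquad\text{for all real }x.$$
The factor in (9) is at most $e^{(p+p')\theta^2/8}=e^{pp'\theta^2/8}$. Iterating and taking $\theta=4r/(pp'T)$ in (8) proves (3). ∎

### B.4 Proof of Theorem 3.2

On a matching, $I-L_t$ is a permutation matrix. Hence $K_2(T)=1$.

Take the nodes $-T,\dots,T$. At time $t$, give weight $\sigma$ to the edges $\{j,j+1\}$ with $j\equiv t\pmod2$. Then $J_{j0}=\Pr(X_T=j)$, where $X$ starts at $0$ and crosses its current edge with probability $\sigma$ at each step.

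After a crossing, the next edge points in the same direction. Otherwise it points in the opposite direction. The moment generating function of $X_T$ is therefore governed by the positive matrix
$$\begin{pmatrix}\sigma e^\theta&1-\sigma\\1-\sigma&\sigma e^{-\theta}\end{pmatrix},$$
whose largest eigenvalue is $\Lambda_\sigma(\theta)$. So $T^{-1}\log\mathbb Ee^{\theta X_T}\to\log\Lambda_\sigma(\theta)$ for every real $\theta$.

When such a limit is everywhere finite and differentiable, the Gärtner–Ellis theorem [20, Theorem 2.3.6] gives a large deviation principle for $X_T/T$. Its rate is the Legendre transform of the limit. On $(0,1)$ this rate is $I_\sigma$, which is finite and convex, hence continuous. Thus
$$\Pr(X_T\ge cT)\ge e^{-T(I_\sigma(c)+o(1))}.$$

Take $S=\{0\}$ and $U=\{j\ge cT\}$. Cauchy–Schwarz gives $\|J_{US}\|\ge T^{-1/2}\Pr(X_T\ge cT)$. Theorem 3.1 supplies the matching upper bound. ∎

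### B.5 Proof of Theorem 3.3

We build a lift whose nodes move between levels, one level at a time. Each edge is spread over many levels, so these moves cause little drift.

Let $R=\lceil22/\eta\rceil$. Choose $\lambda$ and $\theta$ with
$$0<4R\theta\le\lambda\le\frac1{2R},\tag{10}$$
and with $e^{2\lambda}$ and $e^{2\theta}$ rational. Define
$$q_\pm=\frac{e^{\pm\lambda}}{2\cosh\lambda},\qquad b=\frac{2\tanh\theta}{\tanh\lambda}\le\frac1R,\qquad\chi=\frac1{2R+1}\sum_{|l|\le R}e^{\lambda l}\ge1.$$

**Step 1: the snapshots.** For each $u\in\mathcal V$, level $k\in\{0,\dots,N\}$ and sign $s\in\{\pm1\}$, create a *cell* $(u,k,s)$ in the fiber of $u$. It has
$$M_{uk}=Me^{2\lambda k+2\theta f_u}$$
sites. A fraction $q_+$ of them are *rising*, with type $\tau=q_-$. The others are *falling*, with type $\tau=-q_+$. Choose $M$ so that all these counts are integers. The mean type in each cell is zero.

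Let $\mu\in\{1,1-1/R\}$. For $w\in(u,k,s)$ of type $\tau$ and $w'\in(v,k',s')$ of type $\tau'$, set
$$\omega_{ww'}=\frac{a_{uv}\cosh(\theta\delta_{uv})}{\chi\,(2R+1)\sqrt{M_{uk}M_{vk'}}},$$
$$\hat a^\mu_{ww'}=\omega_{ww'}\,\mathbf 1_{\{|k-k'|\le R\}}\,\big(1+b\delta_{uv}(\tau-\tau')\big)\,\frac{1+\mu ss'}2.$$
These weights are symmetric and nonnegative. For $R\le k\le N-R$, summing over the fiber of $v$ gives
$$\sum_{w'}\hat a^\mu_{ww'}=a_{uv}\cosh(\theta\delta_{uv})(1+b\delta_{uv}\tau)\,e^{\theta\delta_{uv}},\tag{11}$$
$$\sum_{w'}\hat a^\mu_{ww'}\frac{s'}{\sqrt{M_{vk'}}}=a_{uv}\cosh(\theta\delta_{uv})(1+b\delta_{uv}\tau)\,\frac\mu\chi\,\frac s{\sqrt{M_{uk}}}.\tag{12}$$
The right side of (11) is at most $2a_{uv}$, and it is also an upper bound at the remaining levels. So the lift has degree at most $1$.

**Step 2: the drift.** A *shuffle* first exchanges the rising sites of $(u,k,s)$ with the falling sites of $(u,k+1,s)$, for all $u$, $s$ and $k<N$. This is possible because $q_+M_{uk}=q_-M_{u,k+1}$. It then permutes each cell arbitrarily.

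Let the nodes of the lift occupy the sites and move by a shuffle after every step. We allow $\mu$ to change at every step. We claim that the resulting temporal graph has drift at most $\eta$.

Fix a node $w$ at level $k$, and evaluate $\omega_{ww'}$ at the positions before the move. For each level $k'$ with $|k'-k|\le R+2$, the degree bound $1/2$ and (10) give
$$\sum_{w'\text{ at level }k'}\omega_{ww'}\le\frac{e^{\lambda(R+2)+\theta}\cosh\theta}{2R+1}\le\frac1R.$$

A shuffle preserves fibers and signs, and changes each level by at most one. Three factors can therefore vary:

- The cell-size factor changes by a ratio between $e^{-1/R}$ and $e^{1/R}$.
- The type factor stays within $1/R$ of $1$.
- The sign factor stays within $1/(2R)$ of $\mathbf 1_{\{s=s'\}}$.

So whenever the level indicator equals $1$, before or after the move, the weight is within $3\omega_{ww'}/R$ of $\omega_{ww'}\mathbf 1_{\{s=s'\}}$.

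For $|k'-k|\le R-2$, the indicator equals $1$ at both times. These levels contribute at most $2R\cdot(6/R)\cdot(1/R)$ to the drift. The at most eight levels with $R-1\le|k'-k|\le R+2$ contribute at most $8(1+3/R)/R$. All other levels contribute nothing. The total is at most $22/R\le\eta$.

Let $\hat F^\mu_t$ be (7) with weights $\hat a^\mu$. For any shuffles $\Pi_t$, the product
$$\Pi_{T-1}\hat F^{\mu_{T-1}}_{T-1}\cdots\Pi_0\hat F^{\mu_0}_0$$
is, up to a final permutation, the Jacobian of a lifted run on such a graph. Its norm is at most $K^\eta(T)$.

Choose the permutations of the cells uniformly and independently, and let $\bar\Pi$ be the mean shuffle. Taking expectations gives
$$\big\|\bar\Pi\hat F^{\mu_{T-1}}_{T-1}\cdots\bar\Pi\hat F^{\mu_0}_0\big\|\le K^\eta(T).\tag{13}$$

**Step 3: the simulated operator.** For $w\in(u,k,s)$, put $(E\xi)_w=sM_{uk}^{-1/2}\xi_u$. Each level contributes $2\|\xi\|^2$ to $\|E\xi\|^2$.

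Away from the boundary levels, (11) and (12) give $(\hat F_t^\mu E\xi)_w=sM_{uk}^{-1/2}y_u(\tau)$, where
$$y_u(\tau)=A_u\xi_u+\sum_va_{uv}\cosh(\theta\delta_{uv})(1+b\delta_{uv}\tau)\Big(e^{\theta\delta_{uv}}B_{uv}\xi_u+\frac\mu\chi C_{uv}\xi_v\Big).$$

In a shuffle, a fraction $q_-$ of cell $(u,k,s)$ arrives from level $k-1$, and a fraction $q_+$ arrives from level $k+1$. The cell average is therefore $sM_{uk}^{-1/2}$ times
$$q_-e^\lambda y_u(q_-)+q_+e^{-\lambda}y_u(-q_+)=\frac{y_u(-\frac12\tanh\lambda)}{\cosh\lambda}.$$
Here we used that $y_u$ is affine.

For $\delta\in\{0,\pm1\}$ we have $\cosh(\theta\delta)(1-\delta\tanh\theta)=e^{-\theta\delta}$. By the choice of $b$, the numerator above equals
$$(G^\mu_t\xi)_u:=A_u\xi_u+\sum_va_{uv}\Big(B_{uv}\xi_u+\frac\mu\chi e^{-\theta\delta_{uv}}C_{uv}\xi_v\Big).$$

Thus $\bar\Pi\hat F_t^\mu E\xi=EG_t^\mu\xi/\cosh\lambda$ away from the boundary. Boundary effects advance at most $R+1$ levels per step, so they affect at most $2T(R+1)$ levels. Apply (13) to $E\xi$, divide by $\|E\xi\|$, and let $N\to\infty$. We obtain
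$$\big\|G^{\mu_{T-1}}_{T-1}\cdots G^{\mu_0}_0\big\|\le K^\eta(T)\cosh^T\lambda\qquad\text{for all }\mu_t\in\{1,1-1/R\}.\tag{14}$$

**Step 4: extrapolation.** The operator $G^\mu_t$ is affine in $\mu$, and $G^\chi_t=F^\theta_t$. With $\nu=R(\chi-1)\ge0$,
$$F_t^\theta=(1+\nu)G^1_t-\nu\,G_t^{1-1/R}.$$
Expand the product $J^\theta$ and apply (14) to every term. Since $\chi-1\le\cosh(\lambda R)-1\le\frac34\lambda^2R^2$,
$$\|J^\theta\|\le K^\eta(T)\big((1+2\nu)\cosh\lambda\big)^T\le K^\eta(T)\,e^{2R^3\lambda^2T}.$$

By continuity, this holds throughout (10) without the rationality assumption. Take $\theta=r/(64R^5T)$ and $\lambda=4R\theta$, which satisfy (10) because $r\le T$. Then (8) gives
$$\|J_{US}\|\le K^\eta(T)\exp\Big(-\frac{r^2}{128R^5T}\Big).$$
Finally, $R\le23/\eta$ and $128\cdot23^5<10^9$. ∎

### B.6 Proof of Theorem 3.5

The model is linear, so we may set $x=0$. Put $\alpha=\epsilon^2W$ and $\beta=1-\epsilon D\in(0,1]$. The stated condition becomes
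$$\alpha(1+\beta)\le(1-\beta)^2.\tag{15}$$

*Sufficiency.* Condition (15) forces $\beta<1$. Let $Q=\epsilon V$ and $g=\alpha L_tH$, so that $Q'=\beta Q-g$ and $H'=H+Q'$. Consider
$$\mathcal E=\|(1-\beta)H+\beta Q\|^2+\beta\|Q\|^2.$$
This is a sum over nodes of one fixed positive definite quadratic form. The vector in its first term changes by $-g$. Expanding gives
$$\mathcal E'-\mathcal E=-\beta(1-\beta^2)\Big\|Q+\frac g{1-\beta}\Big\|^2-2(1-\beta)\langle H,g\rangle+\frac{1+\beta}{1-\beta}\|g\|^2.$$
Since $0\preceq L_t\preceq2I$, we have $\|g\|^2\le2\alpha\langle H,g\rangle$. By (15), $\mathcal E'\le\mathcal E$. The Jacobians are therefore bounded independently of $T$ and of the graph.

*Necessity.* On $\mathbb Z/n\mathbb Z$, match $j$ with $t-j$ at time $t$, leaving fixed points isolated. The recurrence is
$$H_{t+1}(j)=(1+\beta-\alpha)H_t(j)+\alpha H_t(t-j)-\beta H_{t-1}(j).$$
Let $\vartheta=\pi/n$. The function $H_t(j)=\rho^t\operatorname{Re}\big(ye^{i\vartheta(2j-t)}\big)$ is a solution if $P(\rho)y=\alpha\bar y$, where
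$$P(\rho)=\rho e^{-i\vartheta}-(1+\beta-\alpha)+\beta\rho^{-1}e^{i\vartheta}.$$
Such a $y$ with $|y|=1$ exists whenever $|P(\rho)|=\alpha$. Now
$$|P(1)|^2=\alpha^2-\big(\alpha(1+\beta)-(1-\beta)^2\big)\vartheta^2+O(\vartheta^4).$$
If (15) fails, then $|P(1)|<\alpha$ for some $n\ge3$. Since $|P(\rho)|\to\infty$ as $\rho\to\infty$, there is $\rho>1$ with $|P(\rho)|=\alpha$. The corresponding solution has $\|H_t\|^2=n\rho^{2t}/2$. ∎

### B.7 Proof of Proposition 3.6

We work on $\mathbb Z$. For $T$ steps, a sufficiently long finite path gives the same values.

*A wave estimate.* Let $\mathsf S$ be the convolution with symbol $b(1+\cos k)$, where $0<b\le1/2$. Let $H_{t+1}=2\mathsf SH_t-H_{t-1}$, where $H_0$ is the indicator of $0$ and $H_{-1}=H_1=\mathsf SH_0$.

The Fourier transform of $H_T$ is $\cos(T\omega(k))$, where $\omega(k)=\arccos(b(1+\cos k))$. On $(0,\pi)$ we have $\omega'(k)\ge b\sin k>0$. Parseval's identity and the Riemann–Lebesgue lemma give
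$$\sum_jj^2H_T(j)^2\ge\frac{T^2b^2}\pi\int_0^\pi\sin^2k\,\sin^2(T\omega(k))\,dk=\Big(\frac{b^2}4+o(1)\Big)T^2.$$
Also $\|H_T\|\le1$, and $H_T$ is supported on $|j|\le T$. Hence, for large $T$,
$$\sum_{|j|\ge bT/4}H_T(j)^2\ge b^2/8.\tag{16}$$

*Item 1.* Take $H_{t+1}=(I-L)H_t-H_{t-1}+x_t$, with node state $(H_t,H_{t-1})$. On a static graph of degree at most $1$, the matrix $\mathsf S=(I-L)/2$ has spectrum in $[-1/2,1/2]$. The unforced dynamics preserve
$$\|H_t\|^2-2\langle H_t,\mathsf SH_{t-1}\rangle+\|H_{t-1}\|^2.$$
This lies between $1/2$ and $3/2$ times the squared norm of the state, so $\|J\|\le\sqrt3$. On the path, (16) applies with $b=1/4$.

*Items 2 and 3.* Use labels in $\mathbb Z/3\mathbb Z$, and write $v\to u$ if $\ell_u=\ell_v+1$. Put $n_u^{\rm in}=\sum_{v\to u}a_{uv}$ and $n_u^{\rm out}=\sum_{u\to v}a_{uv}$. Consider
$$z_u'=(1-n_u)z_u+\sum_{v\to u}a_{uv}z_v+x_u.$$

For $n_u=n^{\rm out}_u$, the Jacobians are column-stochastic. For $n_u=n^{\rm in}_u$, they are row-stochastic. Both models have the form (1), and they satisfy $K_1(T)=1$ and $K_\infty(T)=1$ respectively.

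For $n_u=\max(n_u^{\rm in},n_u^{\rm out})$, the two counts are additional message coordinates that receive no forcing. The Jacobians are nonnegative, with row and column sums at most $1$. Hence $\|J\|\le1$.

On the path with $\ell_j=j\bmod3$, all three models have $J_{j0}=\Pr(\operatorname{Bin}(T,1/4)=j)$. This is of order $T^{-1/2}$ at $j=\lceil T/4\rceil$.

*Item 4.* A step of (5) consists of a coordinate projection, a reflection at each node, and the swap $y_{uv}\leftrightarrow y_{vu}$. It is therefore non-expansive.

On a static graph, (5) gives
$$H_v(t+1)=2\sum_us_{uv}H_u(t)-\sum_u\sqrt{s_{uv}}\,y_{uv}(t).$$
Applying (5) at time $t-1$ shows that the last sum equals $2H_v(t-1)-H_v(t-1)$. Thus
$$H_{t+1}=2(I-L)H_t-H_{t-1},$$
which is the unforced equation (4) with $D=0$ and $\epsilon^2W=2$.

Starting from $y_{uv}=\sqrt{s_{uv}}H_u(0)$ gives $H_1=(I-L)H_0$. On the path, (16) applies with $b=1/2$. Since $H_u^2\le\sum_vy_{uv}^2$, the same lower bound holds for the registers. ∎

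## C Limitations

The amplifications $K_p$ and $K^\eta$ are worst cases over graph sizes and inputs. Our lifts visit only states of the original run, but they are large, and those of Theorem 3.3 have many light edges. The results do not predict accuracy on a fixed benchmark with a short horizon.

For nonlinear models, the forcing must reach every message coordinate. Proposition 3.6 shows that this assumption cannot simply be removed. We also make no claim about softmax attention, max aggregation, or several rounds of aggregation per snapshot inside one recurrence.
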